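\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reusing the Pseudo-data of a Neural Stochastic Differential Equation:\\ an Anticipating Control Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample-wise backpropagation trains a neural stochastic differential equation by treating Brownian paths as pseudo-data. Real data are reused over many epochs, and we ask what is learned when the pseudo-data are reused too. Consider a network with scalar state, $N$ layers and a pool of $M$ paths, where $N/M\to\rho$. We show that the minimal training loss converges to the value of a different control problem, in which every sample receives an extra drift that may depend on its label and on its future noise. The size of this drift is limited by an explicit functional of the local distribution of the diffusion weights. The limit holds for every $\rho$ when the dynamics are affine and the costs are convex, and for small $\rho$ when the drift is nonlinear and the cost functional is strongly convex. For general Lipschitz coefficients we obtain two-sided bounds. In the nondegenerate strongly convex case, the trained weights converge to the optimal control if and only if $\rho=0$. Examples give an exact threshold for the memorization of labels.
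\end{abstract}

\noindent\textbf{Keywords:} Neural stochastic differential equation; Sample average approximation; Anticipating control; Convergence analysis.

\section{Introduction}

A neural stochastic differential equation (neural SDE) is a residual network in which each layer adds Gaussian noise of trainable size. Its training is a stochastic optimal control problem with deterministic controls. Sample-wise backpropagation \cite{ABCZ,ABCS} solves this problem by stochastic gradient descent (SGD), computing the adjoint processes along one simulated path per step. Under strong convexity, Archibald, Bao, Cao and Sun \cite{ABCS} bounded the mean square error after $K$ steps at depth $N$ by $C(N/K+1/N)$. Sheng, Song, Peng and Dong \cite{SSPD} obtained $C(N/K+1/N^2)$ with a higher-order adjoint scheme. Sun and Bao \cite{SB} obtained $C(1/K+1/N^2)$ with batches whose size is of order $N$.

The method is motivated in \cite{ABCS} and \cite[Remark 2]{SSPD} by an analogy: simulated paths are pseudo-data, to be sampled as training data are. All three analyses, however, draw new paths at every step, whereas training data are stored and revisited. We examine the analogy on this point. Each of $M$ training examples is given one Brownian path, once and for all, and the resulting empirical loss is minimized. This is what happens when the random seed is frozen to make the objective deterministic. Which problem is then being solved?

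Earlier work suggests two opposite answers. For control-affine ordinary differential equations with random parameters, the sample average approximation has error $O(M^{-1/2})$ although the control is infinite-dimensional \cite{MM}. On the other hand, Reppen and Soner \cite{RS} showed that feedback networks of growing capacity, trained on a fixed sample, learn to anticipate the noise. Sampling errors of Bellman recursions under time refinement are studied in \cite{JM}. The control of a neural SDE has no feedback at all, since the weight $u_n$ is the same for every sample.

We prove that anticipation nevertheless appears, and we determine its amount. The diffusion weights can oscillate from layer to layer in correlation with the stored increments. If $N/M\to\rho$, this gives each sample its own drift $\beta_t$, subject to
\[
(\E\beta_t^2)^{1/2}\le\sqrt\rho\,\kappa(\mu_t).
\]
Here $\mu_t$ is the distribution of the weights near depth $t$, and $\kappa(\mu_t)$ is the largest covariance that the diffusion coefficient can have with a standard Gaussian variable. The drift need not be adapted. Theorem \ref{thm1} places the minimal training loss between the anticipating and the adapted values of this control problem. Under either of two convexity hypotheses, it identifies the limit as the anticipating value. Theorem \ref{thm2} shows that the squared error of the trained weights has exact order $\rho$ for small $\rho$, and stays positive for every $\rho>0$. The effect is not explained by the number of parameters: if the diffusion coefficient is not trained, the minimal training loss has the correct limit for every $\rho$.

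The closest results concern linear combinations of Gaussian vectors. Fiedler, Jackson, Lacker and Niles-Weed \cite{FJLN} identified the limit of online vector balancing as a control problem with an adapted, $L^2$-constrained drift. Adapted control problems also describe what message passing and Lipschitz algorithms achieve in projection pursuit; see Montanari and Zhou \cite{MZ2}, and the work of Huang, Sellke and Sun discussed in \cite{JL}. Our adapted upper bound is a version of that mechanism, and our lower bound is a dynamic version of the Wasserstein bound in \cite{MZ1}. For the exact limit we use the convex Gaussian min-max argument \cite{TOH}, and we follow the strategy of Vilucchio et al.\ \cite{VDRGK} of matching Gordon's inequality \cite{G} with an iteration of Bolthausen's type \cite{B}. In \cite{VDRGK} the weights enter the loss of a sample through one linear form, and stability of the iteration is a hypothesis. Here they enter through a whole nonlinear trajectory. We need a stability criterion for arbitrarily many linear forms, and we verify it, uniformly in their number, from the convexity of the population cost.

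Section 2 introduces the training problem, its limit and a discretization by blocks. Section 3 contains the convergence analysis. Section 4 works out three examples.

\section{Sample-wise backpropagation with reused pseudo-data}

\subsection{Neural SDE and stochastic optimal control}

As in the analysis of \cite{SSPD}, the state and the noise are scalar. The time horizon is $1$, and the weights take values in a set $\cC\subset\R^m$. Let $\xi=(X_0,\Gamma)\in\R^2$ be an input and its label, and let $W$ be a Brownian motion independent of $\xi$. For $u\in\cK:=\{u\in L^2([0,1];\R^m):u_t\in\cC\text{ a.e.}\}$, set
\[
\mathrm{d}X_t=b(X_t,u_t)\dd t+\sigma(u_t)\dd W_t,\qquad
J(u)=\E\Big[\int_0^1r(X_t,u_t)\dd t+\Phi(X_1,\Gamma)\Big],
\]
and let $J^*=\inf_\cK J$. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_2$ and $\|\cdot\|$ are the norms of $L^2([0,1])$ and $L^2(\Omega)$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm. For $\bv z\in\R^M$, $\|\bv z\|_M=|\bv z|/\sqrt M$.
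\item $g$ is a standard Gaussian variable, $\mathcal P(\cC)$ is the set of probability measures on $\cC$, and $\mathcal W_2$ is the quadratic Wasserstein distance.
\item $c$ and $C$ are positive constants that depend only on the model, and $C_\rho$ may also depend on $\rho$. None of them depends on $N$, $M$ or the number $L$ of blocks introduced below.
\end{itemize}
The first assumption is in force throughout.

\begin{assumption}\label{A1}
The set $\cC$ is compact and convex with nonempty interior, and $\E|\xi|^2<\infty$. The functions $b,r,\sigma,\Phi$ are Lipschitz, and $0<\sigma_-\le\sigma\le\sigma_+$ on $\cC$.
\end{assumption}

For the exact limit we need one of the next two.

\begin{assumption}\label{A2}
The functions $b$ and $\sigma$ are affine, $r$ is convex, and $\Phi$ is convex in its first argument.
\end{assumption}

\begin{assumption}\label{A3}
(a) $\sigma$ is affine, with gradient $\sigma_u$. The drift $b$ is bounded, and $b,r,\Phi$ have bounded continuous derivatives of orders one to three.
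(b) With positive probability, $\Phi(\cdot,\Gamma)$ is not affine.
(c) $J$ is $\lambda$-strongly convex on $\cK$ for some $\lambda>0$.
\end{assumption}

Condition (c) is the convexity hypothesis of \cite{ABCS,SB}. It concerns only the population cost, and it allows a nonlinear drift and a nonconvex loss. Given (a), it can be enforced by adding a large enough weight decay to $r$.

\subsection{Stochastic gradient descent on a fixed pool}

Let $h=1/N$, and identify $\cC^N$ with the set $\cK_N\subset\cK$ of controls that are constant on each interval $[nh,(n+1)h)$. Draw copies $\xi^i$ of $\xi$ and increments $\omega^i_n\sim N(0,h)$, all independent, for $1\le i\le M$ and $0\le n<N$. The forward pass and the training loss are
\begin{gather}
X^i_{n+1}=X^i_n+hb(X^i_n,u_n)+\sigma(u_n)\omega^i_n,\label{forward}\\
\hat J(u)=\frac1M\sum_{i=1}^M\Big[h\sum_{n<N}r(X^i_n,u_n)+\Phi(X^i_N,\Gamma^i)\Big],\qquad \hat V=\min_{\cK_N}\hat J.\notag
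\end{gather}
For differentiable coefficients, the $L^2$ gradient of the $i$th summand at layer $n$ is $b_uY_{n+1}+\sigma_uZ_n+r_u$, where
\begin{equation}\label{backward}
Y_N=\Phi_x(X^i_N,\Gamma^i),\qquad Y_n=Y_{n+1}+h(b_xY_{n+1}+r_x),\qquad Z_n=Y_{n+1}\omega^i_n/h,
\end{equation}
and the coefficients are evaluated at $(X^i_n,u_n)$. Thus Algorithm \ref{alg} is SGD for $\hat J$. We study the target of this algorithm, namely the minimum and the minimizers of $\hat J$.

\begin{algorithm}
\caption{Sample-wise backpropagation with reused pseudo-data}\label{alg}
\begin{algorithmic}[1]
\State Draw and store $(\xi^i,\omega^i)_{i\le M}$. Choose $u^0\in\cK_N$ and learning rates $\eta_k$.
\For{$k=0,1,2,\dots$}
\State Pick $i$ uniformly from $\{1,\dots,M\}$, and solve \eqref{forward} and \eqref{backward} with $u=u^k$.
\State Let $u^{k+1}_n$ be the projection of $u^k_n-\eta_k(b_uY_{n+1}+\sigma_uZ_n+r_u)$ onto $\cC$.
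\EndFor
\end{algorithmic}
\end{algorithm}

All limits are taken in the regime
\begin{equation}\label{regime}
N,M\to\infty,\qquad N/M\to\rho\in[0,\infty).
\end{equation}
The symbols $o_P(1)$ and $O_P(1)$ refer to \eqref{regime}, and ``with high probability'' means with probability tending to one.

\subsection{The anticipating control problem}

For $\nu\in\mathcal P(\cC)$, write $b(x,\nu)=\int b(x,v)\,\nu(\mathrm{d}v)$, and similarly for $r$. Put
\[
s(\nu)=\Big(\int\sigma^2\dd\nu\Big)^{1/2},\qquad
\kappa(\nu)=\max\big\{\E[g\,\sigma(U)]:U\sim\nu,\ g\sim N(0,1)\big\},
\]
where the maximum is over couplings.

\begin{lemma}\label{kappa}
The function $\kappa$ is concave and $\mathcal W_2$-Lipschitz. The values of $\E[g\sigma(U)]$ over all couplings fill $[-\kappa(\nu),\kappa(\nu)]$. For every $v_0\in\cC$, we have $\kappa(\nu)\le C(\int|v-v_0|^2\nu(\mathrm{d}v))^{1/2}$.
\end{lemma}
\begin{proof}
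Mixing couplings gives concavity, and gluing them gives the Lipschitz bound. The second claim follows by mixing and by replacing $g$ with $-g$. The last follows from the Lipschitz bound and $\kappa(\delta_{v_0})=0$.
\end{proof}

An \emph{admissible pair} consists of a deterministic measurable map $\mu:[0,1]\to\mathcal P(\cC)$ and a measurable process $\beta$, on any probability space carrying $(\xi,W)$, such that
\[
\|\beta_t\|\le\sqrt\rho\,\kappa(\mu_t)\quad\text{for a.e. }t.
\]
Its state and cost are
\[
\mathrm{d}X_t=\big(b(X_t,\mu_t)+\beta_t\big)\dd t+s(\mu_t)\dd W_t,\qquad
J(\mu,\beta)=\E\Big[\int_0^1r(X_t,\mu_t)\dd t+\Phi(X_1,\Gamma)\Big].
\]
The noise is additive, so the equation is solved path by path and $\beta$ need not be adapted. Let $V(\rho)$ be the infimum of $J(\mu,\beta)$ over admissible pairs. Let $V^\ad(\rho)$ be the infimum over those for which $\beta$ is predictable in the filtration generated by $\xi$ and $W$. Even an adapted drift may depend on the label.

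\subsection{Temporal discretization by blocks}

Divide $[0,1]$ into $L$ blocks of length $\tau=1/L$, indexed by $0\le\ell<L$. For $\nu\in\mathcal P(\cC)^L$ and $z\in\R^L$, define
\begin{equation}\label{F}
x_0=X_0,\quad x_{\ell+1}=x_\ell+\tau b(x_\ell,\nu_\ell)+z_\ell,\qquad
F(\nu,z,\xi)=\tau\sum_\ell r(x_\ell,\nu_\ell)+\Phi(x_L,\Gamma).
\end{equation}
Gronwall's inequality gives a constant $C_F$, independent of $L$, such that
\begin{equation}\label{Lip}
|F(\nu,z,\xi)-F(\nu',z',\xi')|\le C_F\big(|z-z'|_1+|\xi-\xi'|+\max_\ell\mathcal W_2(\nu_\ell,\nu'_\ell)\big).
\end{equation}

Let $G\sim N(0,I_L)$ be independent of $\xi$. An \emph{$L$-pair} $(\nu,\beta)$ consists of $\nu\in\mathcal P(\cC)^L$ and a random vector $\beta\in\R^L$, coupled in any way with $(G,\xi)$, such that $\|\beta_\ell\|\le\sqrt\rho\,\kappa(\nu_\ell)$ for all $\ell$. Its cost is
\[
J_L(\nu,\beta)=\E F(\nu,w+\tau\beta,\xi),\qquad w_\ell=\sqrt\tau\,s(\nu_\ell)G_\ell .
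\]
Let $V_L$ be the infimum of this cost. It is attained, because the laws of $(G,\xi,\beta)$ have bounded second moments, $F$ is Lipschitz, and the constraints pass to weak limits. Let $V^\ad_L$ be the infimum when each $\beta_\ell$ is a function of $(\xi,G_0,\dots,G_{\ell-1})$.

We group the layers in the same way. Let $I_\ell=\{n:\ell\tau\le nh<(\ell+1)\tau\}$ and $n_\ell=|I_\ell|$, so that $|hn_\ell-\tau|\le h$. The matrices $A_\ell=(\omega^i_n/\sqrt h)_{i\le M,\,n\in I_\ell}$ have independent standard Gaussian entries. For $u\in\cK_N$, put
\[
\nu_\ell(u)=\frac1{n_\ell}\sum_{n\in I_\ell}\delta_{u_n},\qquad
\bv\sigma_\ell(u)=(\sigma(u_n))_{n\in I_\ell},\qquad
\bv z_\ell(u)=\sqrt h\,A_\ell\bv\sigma_\ell(u)\in\R^M .
\]
For $\bv z\in(\R^M)^L$ with rows $z^i\in\R^L$, put
\[
\hat F(u,\bv z)=\frac1M\sum_iF(\nu(u),z^i,\xi^i),\qquad \hat J_L(u)=\hat F(u,\bv z(u)).
\]
We always take the limit \eqref{regime} with $L$ fixed, and let $L\to\infty$ afterwards.

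\begin{lemma}\label{blocks}
\emph{(a)} The block averages $(\nu,\bar\beta)$ of an admissible pair $(\mu,\beta)$ form an $L$-pair, and $|J(\mu,\beta)-J_L(\nu,\bar\beta)|\le C_\rho\sqrt\tau$. Moreover, $|V_L-V(\rho)|\le C_\rho\sqrt\tau$.

\emph{(b)} $\limsup V_L^\ad\le V^\ad(\rho)$ as $L\to\infty$ along powers of two.

\emph{(c)} With high probability, $\sup_{\cK_N}|\hat J-\hat J_L|\le C_\rho\sqrt\tau$.
\end{lemma}
\begin{proof}
(a) Let $S_t=\int_0^ts(\mu)\dd W$. Its increment over block $\ell$ has variance $\tau s(\nu_\ell)^2$, and we take this increment as $w_\ell$. Minkowski's inequality and the concavity of $\kappa$ give $\|\bar\beta_\ell\|\le\sqrt\rho\,\kappa(\nu_\ell)$. We have $\|X_t\|\le C_\rho$, and hence $\|X_t-X_{\ell\tau}\|\le C_\rho\sqrt\tau$ on block $\ell$. So $(X_{\ell\tau})_\ell$ satisfies the recursion \eqref{F} with $z=w+\tau\bar\beta$, up to an error of norm $C_\rho\tau^{3/2}$ per step. Gronwall's inequality gives the first estimate. Every $L$-pair arises in this way: take $\mu$ and $\beta$ constant on blocks, and build $W$ from $G$ and independent Brownian bridges. This gives the second estimate.

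(b) For predictable $\beta$, let $\beta^L$ equal $\E[\bar\beta_\ell\mid\xi,G_0,\dots,G_{\ell-1}]$ on block $\ell$. This preserves the constraints. The process $\beta^L$ is the conditional expectation of $\beta$ with respect to a $\sigma$-field on $[0,1]\times\Omega$. Along powers of two these $\sigma$-fields increase to the predictable $\sigma$-field of $(\xi,S)$. Since $s\ge\sigma_-$, this agrees with that of $(\xi,W)$ up to null sets. Hence $\beta^L\to\beta$ in $L^2$, and (b) follows from (a) and \eqref{Lip}.

(c) With high probability, a standard Gaussian $M\times N$ matrix has operator norm at most $2(\sqrt M+\sqrt N)$. On this event, with $\bv\omega_n=(\omega_n^i)_i$,
\begin{equation}\label{op}
\Big\|\sum_nv_n\bv\omega_n\Big\|_M\le C_\rho\Big(h\sum_nv_n^2\Big)^{1/2}\qquad\text{for all }v\in\R^N.
\end{equation}
Write $\bv X_n=(X_n^i)_i$. Since $\|\bv X_0\|_M\le C$ with high probability, \eqref{op} and Gronwall's inequality give $\|\bv X_n\|_M\le C_\rho$ for all $u$ and $n$. It follows that $\|\bv X_n-\bv X_{n'}\|_M\le C_\rho\sqrt\tau$ for $n,n'\in I_\ell$. Now repeat the proof of (a) with $\|\cdot\|_M$ in place of $\|\cdot\|$. Replacing $hn_\ell$ by $\tau$ adds an error $C_\rho Lh\to0$.
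\end{proof}

Every element of $\mathcal P(\cC)$ is an image of the uniform measure on an interval. So every $\nu\in\mathcal P(\cC)^L$ is the block average of $(\delta_{u_t})_t$ for some $u\in\cK$, and Lemma \ref{blocks}(a) with $\rho=0$ gives
\begin{equation}\label{chatter}
|J(u)-J_L(\nu,0)|\le C\sqrt\tau .
\end{equation}
In particular, $V(0)=V^\ad(0)=J^*$.

\section{Convergence analysis}

We first show that the weights cannot do better than an $L$-pair. We then give a criterion under which an $L$-pair is produced by actual weights, and verify it for the optimal pair.

\subsection{Gaussian comparison}

We use Gordon's inequality \cite{G} in the following form. Let $\mathsf P(a,y)$ and $\mathsf A(a,y)$ be continuous Gaussian fields with the same mean, on a product of two compact sets. Suppose that the covariance of $\mathsf P$ at $(a,y),(a',y')$ is at least that of $\mathsf A$, with equality when $a=a'$. Then $\min_a\max_y\mathsf P$ stochastically dominates $\min_a\max_y\mathsf A$. The original statement is for finite sets, and it extends by taking finite nets.

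\begin{lemma}\label{gordon}
\emph{(a)} Let $\Theta_N:\cK_N\to\R$ be deterministic and continuous, with $\Theta_N(u)\le J_L(\nu(u),\beta)$ for every $u$ and every $L$-pair $(\nu(u),\beta)$. Then $\min_{\cK_N}(\hat J_L-\Theta_N)\ge-o_P(1)$.

\emph{(b)} Under Assumption \ref{A2}, $\min_{\cK_N}\hat J_L\le V_L+o_P(1)$.
\end{lemma}
\begin{proof}
Let $B=\{\bv z:\max_\ell\|\bv z_\ell\|_M\le R\}$, with $R>(1+\sqrt\rho)\sigma_+$. By \eqref{op}, we can fix $R$ so that with high probability $\bv z(u)\in B$ for all $u$. Put $\bv x_\ell=\sqrt{h/M}\,\bv\sigma_\ell(u)$. For $a=(u,\bv z)\in\cK_N\times B$ and $\bv y_\ell\in\R^M$ with $|\bv y_\ell|\le C_F$, define
\begin{align*}
\mathsf m&=\hat F(u,\bv z)-\Theta_N(u)-M^{-1/2}\textstyle\sum_\ell\langle\bv y_\ell,\bv z_\ell\rangle,\\
\mathsf P&=\mathsf m+\textstyle\sum_\ell\big(\langle\bv y_\ell,A_\ell\bv x_\ell\rangle+\zeta_\ell|\bv x_\ell||\bv y_\ell|\big),\\
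\mathsf A&=\mathsf m+\textstyle\sum_\ell\big(|\bv x_\ell|\langle\bv G_\ell,\bv y_\ell\rangle-|\bv y_\ell|\langle\bv g_\ell,\bv x_\ell\rangle\big).
\end{align*}
Here $\zeta_\ell\in\R$, $\bv G_\ell\in\R^M$ and $\bv g_\ell\in\R^{n_\ell}$ are new independent standard Gaussians. Conditionally on $(\xi^i)_i$, the difference of the two covariances is
\begin{equation}\label{cov}
\sum_\ell\big(|\bv x_\ell||\bv x'_\ell|-\langle\bv x_\ell,\bv x'_\ell\rangle\big)\big(|\bv y_\ell||\bv y'_\ell|-\langle\bv y_\ell,\bv y'_\ell\rangle\big)\ge0 .
\end{equation}
It vanishes when $a=a'$, so Gordon's inequality applies.

Since $|\bv x_\ell|\le\sigma_+/\sqrt M$, the terms with $\zeta_\ell$ are uniformly $o_P(1)$. Without them, the maximum of $\mathsf P$ over $\bv y$ is $\hat F-\Theta_N+C_F\sum_\ell\|\bv z_\ell-\bv z_\ell(u)\|_M$. By \eqref{Lip}, this is minimized in $\bv z$ at $\bv z(u)$. Hence
\[
\min_a\max_{\bv y}\mathsf P=\min_{\cK_N}(\hat J_L-\Theta_N)+o_P(1).
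\]
Next, $\sqrt M|\bv x_\ell|=\sqrt{hn_\ell}\,s(\nu_\ell(u))$ and $n_\ell\sqrt{h/M}\to\tau\sqrt\rho$. Thus $\max_{\bv y}\mathsf A=\Psi-\Theta_N+o_P(1)$ uniformly in $a$, where
\[
\Psi(u,\bv z)=\hat F(u,\bv z)+C_F\sum_\ell\Big(\big\|\bv z_\ell-\sqrt\tau\,s(\nu_\ell(u))\bv G_\ell\big\|_M-\tau\sqrt\rho\,\frac{\langle\bv g_\ell,\bv\sigma_\ell(u)\rangle}{n_\ell}\Big)_+ .
\]

(a) The empirical law of the entries of $\bv g_\ell$ converges to $N(0,1)$ in $\mathcal W_2$. By gluing couplings, $\langle\bv g_\ell,\bv\sigma_\ell(u)\rangle/n_\ell\le\kappa(\nu_\ell(u))+o_P(1)$ uniformly in $u$. Project $\bv z_\ell$ onto the ball
\[
\big\{\sqrt\tau\,s(\nu_\ell(u))\bv G_\ell+\tau\bv\beta_\ell:\ \|\bv\beta_\ell\|_M\le\sqrt\rho\,\kappa(\nu_\ell(u))\big\},
\]
and call the result $\bv z'_\ell$. By \eqref{Lip}, $\Psi(u,\bv z)\ge\hat F(u,\bv z')-o_P(1)$. Let $i$ be uniform on $\{1,\dots,M\}$, and couple the row $(G^i,\xi^i)$ optimally with $(G,\xi)$. The cost of this coupling is $o_P(1)$ and does not depend on $(u,\bv z)$. The row $\beta^i$ defines an $L$-pair, so
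\[
\hat F(u,\bv z')\ge J_L(\nu(u),\beta^i)-o_P(1)\ge\Theta_N(u)-o_P(1)
\]
uniformly. Gordon's inequality gives (a).

(b) Take $\Theta_N=0$ in the definitions above. The states in \eqref{F} are now affine in $(u,\bv z)$, so $\hat F$ is convex. Without the $\zeta_\ell$ terms, $\mathsf P$ is convex in $a$ and affine in $\bv y$, and the minimax theorem gives $\min\hat J_L=\max_{\bv y}\min_a\mathsf P+o_P(1)$. The difference \eqref{cov} also vanishes when $\bv y=\bv y'$. Applying Gordon's inequality to $-\mathsf P$ and $-\mathsf A$, we find that $\max_{\bv y}\min_a\mathsf P$ is stochastically dominated by
\[
\max_{\bv y}\min_a\mathsf A\le\min_a\max_{\bv y}\mathsf A=\min\Psi+o_P(1).
\]
Let $(\nu,\beta)$ attain $V_L$, and let $(U_\ell,g)$ attain $\kappa(\nu_\ell)$. For $n\in I_\ell$, draw $u_n$ from the law of $U_\ell$ given $g=g_{\ell,n}$. Draw $\beta^i$ from the law of $\beta$ given $(G,\xi)=(G^i,\xi^i)$. Make all draws independently, and set $\bv z_\ell=\sqrt\tau s(\nu_\ell)\bv G_\ell+\tau\bv\beta_\ell$. By the law of large numbers, $\bv z\in B$ with high probability, the penalty in $\Psi$ is $o_P(1)$, and $\hat F(u,\bv z)\to V_L$.
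\end{proof}

\subsection{Realizing an anticipating drift}

Let $\psi_\ell:\R\to\cC$ and $\phi_\ell:\R^L\times\R^2\to\R$ be Lipschitz, with $\|\phi_\ell(G,\xi)\|=1$. Write $\chi_\ell=\sigma\circ\psi_\ell$ and $\theta_\ell=\E[g\chi_\ell(g)]$. By Lemma \ref{kappa},
\begin{equation}\label{pair}
\nu_\ell=\operatorname{Law}(\psi_\ell(g)),\qquad \beta_\ell=\sqrt\rho\,\theta_\ell\,\phi_\ell(G,\xi)
\end{equation}
is an $L$-pair. We call it \emph{stable} if the $L\times L$ matrix
\[
Q_{\ell j}=\frac{\E[\chi'_\ell(g)^2]}{s(\nu_\ell)^2}\;\E\big[(\partial_{G_j}\phi_\ell(G,\xi))^2\big]
\]
has spectral radius less than one. For an adapted drift, $Q$ is strictly triangular and the condition holds automatically. In general it limits how strongly the drift may depend on the future.

\begin{proposition}\label{realize}
For every stable pair, $\min_{\cK_N}\hat J_L\le J_L(\nu,\beta)+o_P(1)$.
\end{proposition}

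The proof uses Bolthausen's conditioning idea \cite{B}. As in \cite{Lu}, the Gaussian matrices are generated only in the directions in which they are queried.

\begin{proof}
\emph{Step 1: an iteration.} Fix $K\ge2$. Take independent standard Gaussian vectors $\bv G^k_\ell\in\R^M$ for $0\le k\le K$ and $\bv g^k_\ell\in\R^{n_\ell}$ for $1\le k\le K$, independent of $\bv\xi=(\xi^i)_i$. Functions are applied row by row. Start from $\bv w^0_\ell=\bv G^0_\ell$. In round $k=1,\dots,K$, do the following for every $\ell$.
\begin{itemize}
\item Let $\bv p^k_\ell$ be the unit vector in the direction of $\phi_\ell(\bv w^{k-1},\bv\xi)$. Extend the orthonormal family $(\bv f^j_\ell)_{j<k}$ in $\R^M$ by a vector $\bv f^k_\ell$ so that its span contains $\bv p^k_\ell$. Set $\bv a^k_\ell=\sum_{j\le k}\langle\bv p^k_\ell,\bv f^j_\ell\rangle\bv g^j_\ell$.
\item Let $\bv q^k_\ell$ be the unit vector in the direction of $\chi_\ell(\bv a^k_\ell)$. Extend the orthonormal family $(\bv e^j_\ell)_{j<k}$ in $\R^{n_\ell}$ by a vector $\bv e^k_\ell$ so that its span contains $\bv q^k_\ell$. Set $\bv w^k_\ell=\sum_{j\le k}\langle\bv q^k_\ell,\bv e^j_\ell\rangle\bv G^j_\ell$.
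\end{itemize}
Any choice left open is made by a fixed measurable rule.

\emph{Step 2: the matrices.} We drop the index $\ell$. Let $\Pi_k$ and $\Pi'_k$ be the projections onto the orthogonal complements of $\bv f^1,\dots,\bv f^k$ and of $\bv e^1,\dots,\bv e^k$. With a further independent standard Gaussian matrix $\tilde A$, set
\[
A^{(k)}=\sum_{j=k+1}^K\Big(\bv f^j(\Pi'_{j-1}\bv g^j)^\top+\Pi_j\bv G^j(\bv e^j)^\top\Big)+\Pi_K\tilde A\,\Pi'_K .
\]
We claim that, given $\bv\xi$ and the Gaussian vectors of rounds $0,\dots,k$, the matrix $A^{(k)}$ has the law of $\Pi_k\tilde A\Pi'_k$, jointly over the blocks.

This is clear for $k=K$. Suppose it holds for $k$, and condition on $\bv\xi$, the rounds before $k$, and $\bv g^k$. Then $\Pi_k$ and $\bv e^k$ are known, while $\bv G^k$ is still standard Gaussian. Since $\Pi'_{k-1}=\bv e^k(\bv e^k)^\top+\Pi'_k$, the matrix $\Pi_k\bv G^k(\bv e^k)^\top+A^{(k)}$ has the law of $\Pi_k\tilde A\Pi'_{k-1}$. This law does not depend on $\bv g^k$, because $\bv f^k$ was chosen before $\bv g^k$ was used. Adding $\bv f^k(\Pi'_{k-1}\bv g^k)^\top$ therefore gives the claim for $k-1$.

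So the $A^{(0)}_\ell$ are independent standard Gaussian matrices, independent of $\bv\xi$. The proposition concerns only the law of $\min\hat J_L$, and we may take $A_\ell=A^{(0)}_\ell$.

\emph{Step 3: contraction.} The empirical law of the rows of $((\bv G^k_\ell)_{k,\ell},\bv\xi)$ converges in $\mathcal W_2$, in probability. So does that of the rows of $(\bv g^k_\ell)_k$, for each $\ell$. Every $\bv w^k_\ell$ and $\bv a^k_\ell$ is a linear combination of these vectors with a unit coefficient vector. Hence the empirical average of a product of two Lipschitz functions of them equals, up to $o_P(1)$, the expectation computed with the coefficients frozen. The randomness of the coefficients is harmless, since $\mathcal W_2$ convergence makes the error uniform over unit coefficient vectors. In particular,
\[
\|\phi_\ell(\bv w^k,\bv\xi)\|_M\to1,\qquad |\chi_\ell(\bv a^k_\ell)|^2/n_\ell\to s(\nu_\ell)^2 .
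\]

We also need a Gaussian inequality. Let $(G_j,G'_j)$ be independent pairs of jointly Gaussian standard variables with correlations $\varrho_j$, and let $\phi$ be Lipschitz. Then
\begin{equation}\label{hermite}
\E|\phi(G)-\phi(G')|^2\le\sum_j\E[(\partial_j\phi(G))^2]\;\E|G_j-G'_j|^2 .
\end{equation}
Indeed, in terms of the Hermite coefficients $\hat\phi_\alpha$, the left side is $2\sum_\alpha\hat\phi_\alpha^2(1-\prod_j\varrho_j^{\alpha_j})$ and the right side is $2\sum_\alpha\hat\phi_\alpha^2\sum_j\alpha_j(1-\varrho_j)$. It remains to iterate the inequality $1-ab\le(1-a)+(1-b)$, valid on $[-1,1]^2$.

For $k\ge2$, let $d^k_\ell=|\bv q^k_\ell-\bv q^{k-1}_\ell|^2\le4$. This is the squared distance between the coefficient vectors of $\bv w^k_\ell$ and $\bv w^{k-1}_\ell$. Likewise, $|\bv p^{k+1}_\ell-\bv p^k_\ell|^2$ is the squared distance between those of $\bv a^{k+1}_\ell$ and $\bv a^k_\ell$. Applying \eqref{hermite} to $\phi_\ell(\cdot,\xi)$ gives
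\begin{equation}\label{phidiff}
\|\phi_\ell(\bv w^k,\bv\xi)-\phi_\ell(\bv w^{k-1},\bv\xi)\|_M^2\le\sum_j\E[(\partial_{G_j}\phi_\ell)^2]\,d^k_j+o_P(1).
\end{equation}
For $k<K$, the left side is $|\bv p^{k+1}_\ell-\bv p^k_\ell|^2+o_P(1)$. Applying \eqref{hermite} to $\chi_\ell$, we get $d^{k+1}\le Qd^k+o_P(1)$ componentwise. Hence
\begin{equation}\label{contract}
d^K\le4Q^{K-2}\mathbf 1+o_P(1).
\end{equation}

\emph{Step 4: the weights.} Set $u_n=\psi_\ell(a^K_{\ell,n})$ for $n\in I_\ell$. Then $\nu_\ell(u)\to\nu_\ell$, and $\bv\sigma_\ell(u)$ is a multiple of $\bv q^K_\ell$, so that $\Pi'_K\bv\sigma_\ell(u)=0$. The vectors $(I-\Pi_j)\bv G^j$ and $(I-\Pi'_{j-1})\bv g^j$ are projections of Gaussian vectors onto subspaces of dimension at most $K$ that are independent of them. Their Euclidean norms are therefore $O_P(1)$. Since $\sqrt h|\bv\sigma_\ell(u)|\le\sigma_+$, it follows that
\[
\bv z_\ell(u)=\sqrt h\,|\bv\sigma_\ell(u)|\,\bv w^K_\ell+\sqrt h\sum_{j\le K}\langle\bv g^j_\ell,\chi_\ell(\bv a^K_\ell)\rangle\bv f^j_\ell+O_P(1)
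\]
in Euclidean norm. By Step 3 and Gaussian regression,
\[
n_\ell^{-1}\langle\bv g^j_\ell,\chi_\ell(\bv a^K_\ell)\rangle=\theta_\ell\langle\bv p^K_\ell,\bv f^j_\ell\rangle+o_P(1).
\]
Using $n_\ell\sqrt{h/M}\to\tau\sqrt\rho$, we obtain
\[
\big\|\bv z_\ell(u)-\sqrt\tau\,s(\nu_\ell)\bv w^K_\ell-\tau\sqrt\rho\,\theta_\ell\,\phi_\ell(\bv w^{K-1},\bv\xi)\big\|_M=o_P(1).
\]
Replace $\bv w^{K-1}$ by $\bv w^K$, using \eqref{phidiff} and \eqref{contract}. Then \eqref{Lip} and the law of large numbers of Step 3 give
\[
\hat J_L(u)\le J_L(\nu,\beta)+C'|Q^{K-2}\mathbf 1|^{1/2}+o_P(1),
\]
with $C'$ independent of $K$. Stability makes the middle term tend to zero as $K\to\infty$.
\end{proof}

\subsection{Stability of the optimal pair}

Assumption \ref{A3} holds in this subsection. Write $y_\ell=\partial_{z_\ell}F$ and $P_\ell=\partial^2_{z_\ell}F$. These are the first and second sample-wise adjoints of \eqref{F}. They satisfy $y_{L-1}=\Phi_x(x_L,\Gamma)$, $P_{L-1}=\Phi_{xx}(x_L,\Gamma)$ and
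\begin{equation}\label{adj}
y_{\ell-1}=(1+\tau b_x)y_\ell+\tau r_x,\qquad P_{\ell-1}=(1+\tau b_x)^2P_\ell+\tau(b_{xx}y_\ell+r_{xx}),
\end{equation}
with coefficients evaluated at $(x_\ell,\nu_\ell)$. By Gronwall's inequality, $|y_\ell|+|P_\ell|\le C$. For two arguments $(\nu,z,\xi)$ and $(\nu',z',\xi')$, the same inequality gives
\begin{equation}\label{reg}
\max_i|x_i-x'_i|\le CD,\qquad |y_\ell-y'_j|+|P_\ell-P'_j|\le C(D+\tau|\ell-j|),
\end{equation}
where
\[
D=\tau\,\#\{i:\nu_i\ne\nu'_i\}+\max_i\Big|\sum_{k\le i}(z_k-z'_k)\Big|+|\xi-\xi'|.
\]
In particular, $y_\ell$ and $P_\ell$ are $C$-Lipschitz in $z$ for the norm $|\cdot|_1$.

For $\nu\in\mathcal P(\cC)^L$, evaluate these quantities at $z=w$, and define a discrete form of Peng's second-order Hamiltonian \cite{P}:
\[
H^\nu_\ell(v)=\E\big[b(x_\ell,v)y_\ell+r(x_\ell,v)+\tfrac12\sigma(v)^2P_\ell\big],\qquad v\in\cC .
\]

\begin{lemma}\label{nondeg}
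There are $c_0>0$ and $L_0$ such that, for all $L\ge L_0$, all $\nu$ and all $\ell$:
\emph{(a)} $\|y_\ell\|\ge c_0$ at $z=w$;
\emph{(b)} $\nabla^2H^\nu_\ell\ge\frac34\lambda I$ on $\cC$.
\end{lemma}
\begin{proof}
(a) Let $\eps\le1/2$ be a positive multiple of $\tau$. Put $j=L-\eps/\tau$ and $\Delta=\sum_{i\ge j}w_i$. Then $x_L=x_j+\Delta+O(\eps)$, so for $i\ge j$,
\[
y_i=\Phi_x(x_j,\Gamma)+\Phi_{xx}(x_j,\Gamma)\Delta+O(\eps+\Delta^2).
\]
For $\ell<j$, \eqref{adj} gives $y_\ell=\alpha y_j+\alpha'$. Here $\alpha$ and $\alpha'$ are functions of $(\xi,w_0,\dots,w_{j-1})$, and $c\le\alpha\le C$ for large $L$. The variable $\Delta$ is independent of these arguments, and it is centered Gaussian with variance in $[\sigma_-^2\eps,\sigma_+^2\eps]$. By orthogonality, for every $\ell$,
\begin{equation}\label{ylow}
\|y_\ell\|\ge c\sqrt\eps\,\|\Phi_{xx}(x_j,\Gamma)\|-C\eps .
\end{equation}
Let $\mathcal E=\exp(-\sum_{i<j}(a_iG_i+a_i^2/2))$, with $a_i=\sqrt\tau\,b(x_i,\nu_i)/s(\nu_i)$. Then $\|\mathcal E\|\le C$. Under the measure with density $\mathcal E$, the law of $\xi$ is unchanged, and $x_j-X_0$ is a centered Gaussian independent of $\xi$, with some variance $t\in[\sigma_-^2/2,\sigma_+^2]$. By the Cauchy--Schwarz inequality,
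\[
\E|\Phi_{xx}(X_0+\sqrt t\,g,\Gamma)|\le C\|\Phi_{xx}(x_j,\Gamma)\|,
\]
where $g$ is independent of $\xi$. The left side is continuous in $t$, and positive by Assumption \ref{A3}(b). So \eqref{ylow} gives $\|y_\ell\|\ge c\sqrt\eps-C\eps$. Choose $\eps\in[\eps_0/2,\eps_0]$ for a small fixed $\eps_0$.

(b) Choose a set $\Lambda$ of consecutive blocks that contains $\ell$ and has total length $\eps\in[\tau^{1/3},2\tau^{1/3}]$. For $v\in\cC$ and $\vartheta\in[0,1]$, let $\nu^\vartheta_j=(1-\vartheta)\nu_j+\vartheta\delta_v$ for $j\in\Lambda$, and $\nu^\vartheta_j=\nu_j$ otherwise. Gaussian integration by parts gives $\E[y_jG_j]=\sqrt\tau\,s(\nu_j^\vartheta)\,\E P_j$. Therefore
\[
\frac{\mathrm{d}}{\mathrm{d}\vartheta}J_L(\nu^\vartheta,0)=\tau\sum_{j\in\Lambda}\int H^{\nu^\vartheta}_j\dd(\delta_v-\nu_j).
\]
For $j\in\Lambda$ we have $\sup_\cC|H^{\nu^\vartheta}_j-H^\nu_\ell|\le C\sqrt\eps$, by \eqref{reg}, Doob's inequality and $\|x_j-x_\ell\|\le C\sqrt\eps$.

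Take $u\in\cK$ such that $(\delta_{u_t})_t$ has block averages $\nu$. Let $u^v$ equal $v$ on the blocks of $\Lambda$, and $u$ elsewhere. Integrating in $\vartheta$ and using \eqref{chatter}, we get
\[
H^\nu_\ell(v)=\eps^{-1}J(u^v)+\text{const}+O(\sqrt\eps+\sqrt\tau/\eps),
\]
where the constant does not depend on $v$ and the error is $O(\tau^{1/6})$. By Assumption \ref{A3}(c), the function $v\mapsto\eps^{-1}J(u^v)$ is $\lambda$-strongly convex. The third derivatives of $H^\nu_\ell$ are bounded by $C$. Second differences with step $\eta=\tau^{1/18}$ thus give $\nabla^2H^\nu_\ell\ge(\lambda-C\eta)I$ at points at distance at least $\eta$ from $\partial\cC$. Every point of the convex body $\cC$ is within $C\eta$ of such a point, and (b) follows for large $L$.
\end{proof}

\begin{lemma}\label{optimal}
There is $\rho_0>0$ such that, for $\rho\le\rho_0$ and $L\ge L_0$, every $L$-pair that attains $V_L$ is stable.
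\end{lemma}
\begin{proof}
Let $(\nu,\beta)$ be optimal. A tilde marks quantities evaluated at $\tilde z=w+\tau\beta$. Since $\|\beta_\ell\|\le C\sqrt\rho$, \eqref{reg} gives
\begin{equation}\label{close}
\|\tilde x_\ell-x_\ell\|+\|\tilde y_\ell-y_\ell\|+\|\tilde P_\ell-P_\ell\|\le C\sqrt\rho .
\end{equation}
So $\|\tilde y_\ell\|\ge c_0/2$ for small $\rho$. This and all later smallness conditions on $\rho$ are independent of $L$.

\emph{The drift.} Differentiating $J_L$ along segments shows that $\beta_\ell$ minimizes $\E[\tilde y_\ell\beta']$ over the ball $\|\beta'\|\le\sqrt\rho\,\kappa(\nu_\ell)$. Hence
\begin{equation}\label{beta}
\beta_\ell=\sqrt\rho\,\kappa(\nu_\ell)\phi_\ell,\qquad\phi_\ell=-\tilde y_\ell/\|\tilde y_\ell\| .
\end{equation}
So $\tilde z$ solves the system $z_\ell=w_\ell-\tau k_\ell\,\partial_{z_\ell}F(\nu,z,\xi)$, with constants $0\le k_\ell\le C\sqrt\rho$. The right side is $C\sqrt\rho$-Lipschitz in $z$ for $|\cdot|_1$, so it is a contraction for small $\rho$. Consequently $\tilde z$ is a Lipschitz function of $(w,\xi)$. By the implicit function theorem it is $C^1$ in $w$, and
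\begin{equation}\label{jac}
\sum_\ell\big|\partial_{w_j}\tilde z_\ell-1_{\{\ell=j\}}\big|\le C\sqrt\rho\qquad\text{for every }j.
\end{equation}
It follows that $\phi_\ell$ is a Lipschitz function of $(G,\xi)$, with $|\partial_{G_j}\phi_\ell|\le C\sqrt\tau$. Gaussian integration by parts, \eqref{jac} and \eqref{close} also give
\[
\bar P_\ell:=\frac{\E[\tilde y_\ell G_\ell]}{\sqrt\tau\,s(\nu_\ell)}=\E\tilde P_\ell+O(\sqrt\rho)=\E P_\ell+O(\sqrt\rho).
\]
Define
\[
\tilde H_\ell(v)=\E[b(\tilde x_\ell,v)\tilde y_\ell+r(\tilde x_\ell,v)]+\tfrac12\sigma(v)^2\bar P_\ell .
\]
Its Hessian differs from that of $H^\nu_\ell$ by $O(\sqrt\rho)$. By Lemma \ref{nondeg}(b), it is $\lambda/2$-strongly convex for small $\rho$.

\emph{The weights.} Let $\pi$ be the law of a coupling $(U,g)$ that attains $\kappa(\nu_\ell)$. Let $\pi'$ be any law on $\cC\times\R$ with standard Gaussian second marginal, and let $\pi^\vartheta=(1-\vartheta)\pi+\vartheta\pi'$. Replace $\nu_\ell$ by the first marginal of $\pi^\vartheta$, and replace $\beta_\ell$ by $\sqrt\rho\,\phi_\ell\int a\sigma(v)\,\pi^\vartheta(\mathrm{d}v,\mathrm{d}a)$. Keep the other blocks and the random variables $G,\xi,\phi_\ell$ unchanged. By Lemma \ref{kappa} this is an $L$-pair, so the derivative of its cost at $\vartheta=0$ is nonnegative:
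\[
\tau\int\big(\tilde H_\ell(v)-\sqrt\rho\,\|\tilde y_\ell\|\,a\,\sigma(v)\big)\,(\pi'-\pi)(\mathrm{d}v,\mathrm{d}a)\ge0 .
\]
Since $\sigma$ is affine, the integrand is $\lambda/2$-strongly convex in $v$. It has a unique minimizer $\psi_\ell(a)\in\cC$, and $\psi_\ell$ is $C\sqrt\rho$-Lipschitz. Taking for $\pi'$ the law of $(\psi_\ell(g),g)$ shows that $U=\psi_\ell(g)$ almost surely. Thus $\theta_\ell=\kappa(\nu_\ell)$, and by \eqref{beta} the pair has the form \eqref{pair}.

Finally, $Q_{\ell j}\le C\rho\tau$. The row sums of $Q$ are at most $C\rho$, which is less than one for small $\rho$.
\end{proof}

\subsection{Main results}

We can now identify the problem that is solved when the pseudo-data are reused.

\begin{theorem}\label{thm1}
Let Assumption \ref{A1} hold, and let $N,M\to\infty$ with $N/M\to\rho\in[0,\infty)$.
\begin{enumerate}
\item[\emph{(i)}] $V(\rho)-o_P(1)\le\hat V\le V^\ad(\rho)+o_P(1)$.
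\item[\emph{(ii)}] Under Assumption \ref{A2}, $\hat V\to V(\rho)$ in probability for every $\rho$.
\item[\emph{(iii)}] Under Assumption \ref{A3}, there is $\rho_0>0$ such that $\hat V\to V(\rho)$ in probability for every $\rho\le\rho_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{blocks}, it suffices to prove the same statements for $\min\hat J_L$, $V_L$ and $V^\ad_L$, for each large fixed $L$. The lower bound is Lemma \ref{gordon}(a) with $\Theta_N=V_L$. The upper bound in (ii) is Lemma \ref{gordon}(b). The upper bound in (iii) follows from Lemma \ref{optimal} and Proposition \ref{realize}.

For the upper bound in (i), take an adapted $L$-pair. By Lemma \ref{kappa}, we can write $\beta_\ell=\sqrt\rho\,\E[g\sigma(U_\ell)]\,\phi_\ell$ for some coupling with $U_\ell\sim\nu_\ell$. Here $\phi_\ell$ is a function of $(\xi,G_0,\dots,G_{\ell-1})$ of norm one. Approximate $\phi_\ell$ in $L^2$ by Lipschitz functions of the same variables, also of norm one.

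The law of $(U_\ell,g)$ is a weak limit of laws of $(\psi(g),g)$ with $\psi:\R\to\cC$ Lipschitz. To see this, cut $\R$ into short intervals. On each interval, choose a measurable $\psi$ that sends the conditional law of $g$ to that of $U_\ell$. Then mollify, which keeps the values in the convex set $\cC$.

The resulting pairs \eqref{pair} have strictly triangular $Q$, so they are stable. By \eqref{Lip}, their costs converge to $J_L(\nu,\beta)$. Proposition \ref{realize} completes the proof.
\end{proof}

The same tools control the trained weights, with no restriction on $\rho$. Under Assumption \ref{A3}, $J$ has a unique minimizer $u^*\in\cK$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{A1} and \ref{A3} hold. Suppose that $\sigma_u\ne0$, and that $u^*_t$ is in the interior of $\cC$ for a set of $t$ of positive measure. In the regime \eqref{regime}, let $\hat u\in\cK_N$ satisfy $\hat J(\hat u)\le\hat V+o_P(1)$. If $\rho=0$, then $\|\hat u-u^*\|_2\to0$ in probability. If $\rho>0$, then with high probability
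\[
\frac{c\rho}{(1+\rho)^2}\le\|\hat u-u^*\|_2^2\le C\rho,\qquad
\hat J(\hat u)\le J^*-\frac{c\rho}{1+\rho},\qquad
J(\hat u)\ge J^*+\frac{c\rho}{(1+\rho)^2}.
\]
\end{theorem}
\begin{proof}
Let $\bar u$ be the step function formed by the block averages $\bar u_\ell$ of $u^*$. Then $\bar u\to u^*$ in $L^2$ as $L\to\infty$. By \eqref{Lip}, Lemma \ref{gordon}(a) applies to
\[
\Theta_N(u)=J_L(\nu(u),0)-C_F\sqrt\rho\;\tau\sum_\ell\kappa(\nu_\ell(u)).
\]
The measures $\nu_\ell(u)$ differ from the block averages of $(\delta_{u_t})_t$ by $O(Lh)$ in total variation. So \eqref{chatter} and Lemma \ref{kappa} give, uniformly in $u$,
\[
\Theta_N(u)\ge J(u)-C\sqrt\rho\,\|u-\bar u\|_2-C\sqrt\tau-o(1).
\]
Strong convexity gives $J(u)\ge J^*+\frac\lambda2\|u-u^*\|_2^2$. Using Lemma \ref{blocks}(c) and letting $L\to\infty$, we obtain
\begin{equation}\label{low}
\hat J(u)\ge J^*+\tfrac\lambda2\|u-u^*\|_2^2-C\sqrt\rho\,\|u-u^*\|_2-o_P(1),\qquad\text{uniformly on }\cK_N .
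\end{equation}

For an upper bound, note that for large $L$ a fixed positive fraction of the $\bar u_\ell$ are at distance at least $c$ from $\partial\cC$. On those blocks take $\psi_\ell(a)=\bar u_\ell+\eps\sigma_u\sin a$, with $\eps\ge0$ small. Then $\theta_\ell=\eps|\sigma_u|^2e^{-1/2}$. On the other blocks take $\psi_\ell=\bar u_\ell$. Let $\phi_\ell=-y_\ell/\|y_\ell\|$, evaluated at $z=w$. By Lemma \ref{nondeg}(a) and \eqref{reg}, $Q_{\ell j}\le C\eps^2\tau$. So the pair \eqref{pair} is stable for small $\eps$.

Since $\E\sin g=0$, the quantities $b(\cdot,\nu_\ell)$, $r(\cdot,\nu_\ell)$ and $s(\nu_\ell)$ are uniformly within $C\eps^2$ of their values at $\delta_{\bar u_\ell}$. Gronwall's inequality and \eqref{chatter} give $J_L(\nu,0)\le J(\bar u)+C\sqrt\tau+C\eps^2$. By Taylor's formula and \eqref{reg},
\[
J_L(\nu,\beta)\le J_L(\nu,0)-\sqrt\rho\,\tau\sum_\ell\theta_\ell\|y_\ell\|+C\rho\eps^2
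\le J(\bar u)+C\sqrt\tau-c\sqrt\rho\,\eps+C(1+\rho)\eps^2 .
\]
Take $\eps=c_1\sqrt\rho/(1+\rho)$ with a small constant $c_1$. Proposition \ref{realize} and Lemma \ref{blocks}(c), followed by $L\to\infty$, give
\[
\hat V\le J^*-\frac{c\rho}{1+\rho}+o_P(1).
\]
Together with \eqref{low}, this shows that $d=\|\hat u-u^*\|_2$ satisfies
\[
\tfrac\lambda2d^2-C\sqrt\rho\,d\le-\frac{c\rho}{1+\rho}+o_P(1).
\]
All the claims about $d$ follow. The bound on $J(\hat u)$ then follows from strong convexity.
\end{proof}

\begin{remark}
If $\sigma$ is constant, then $\kappa=0$, and Theorem \ref{thm1}(i) gives $\hat V\to J^*$ for every $\rho$, with no convexity. If $\sigma$ is trained, Theorem \ref{thm2} shows that a pool of size proportional to the depth is never enough. By \eqref{beta}, the optimal extra drift is a multiple of the sample-wise adjoint itself. It is not built from the conditional expectation that solves the backward SDE.
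\end{remark}

\begin{remark}
Our proofs use a scalar state. For a nonlinear drift and $\rho>\rho_0$ we prove bounds on $\hat V$, but not its limit. The theorems apply to any optimizer that comes within $o_P(1)$ of the minimal training loss. Under Assumption \ref{A2} that minimization is a convex problem. We do not analyze the iterates of Algorithm \ref{alg} in the nonlinear case.
\end{remark}

\section{Examples}

The examples are solved analytically. All three use the loss $\Phi(x,\gamma)=|x-\gamma|$.

\begin{example}[An exact memorization threshold]
Let $b=r=0$, and let $\sigma(u)=u$ on $\cC=[\sigma_-,\sigma_+]$. The network only adds noise to its input. Put $d^2=\E(\Gamma-X_0)^2$ and
\[
\frac1{\rho_c}=1-\min_{a>0}\big\{a^2d^2+\E\operatorname{dist}(g,a\cC)^2\big\}.
\]
The expression in braces equals $1$ at $a=0$ and has negative right derivative there. It always exceeds $1/2$, and it tends to infinity with $a$. Hence $2<\rho_c<\infty$. We claim that the minimal training loss tends to zero if and only if $\rho\ge\rho_c$.

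Theorem \ref{thm1}(ii) applies. Block averaging is exact in this model, so $V(\rho)=V_1$, and this value is attained. It is zero exactly when $\beta=\Gamma-X_0-s(\nu)G$ satisfies the constraint for some $\nu$. Equivalently,
\[
d^2+\E U^2\le\rho\,(\E[gU])^2
\]
for some $\cC$-valued $U$ with $\E[gU]>0$. For $\rho>0$, the right side equals $\max_{a>0}\{2\E[gU]/a-1/(\rho a^2)\}$. So the condition says that $a^2d^2+\E(g-aU)^2\le1-1/\rho$ for some $a$ and $U$. Minimizing over $U$ proves the claim. This special case is a random convex feasibility problem, and the formula has the form of a statistical dimension \cite{ALMT}.

Anticipation is needed to reach zero. For adapted $\beta$, conditioning on the past at time $1-\eps$ gives
\[
\E|X_1-\Gamma|\ge\sigma_-\sqrt{2\eps/\pi}-\eps\sigma_+\sqrt\rho .
\]
Thus $V^\ad(\rho)>0=V(\rho)$ for all $\rho\ge\rho_c$.
\end{example}

\begin{example}[Memorization with any drift]
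Let $r=0$, let $b$ be any Lipschitz drift, and let $\sigma$ be nonconstant. Choose $\nu$ with $\kappa(\nu)>0$, and set $\mu_t=\nu$. For $k>0$, put
\[
E_t=X_t-X_0-t(\Gamma-X_0),\qquad \beta_t=\Gamma-X_0-b(X_t,\nu)-kE_t .
\]
Then $\mathrm{d}E_t=-kE_t\dd t+s(\nu)\dd W_t$ with $E_0=0$. Hence $\|E_t\|\le C\min(1,k^{-1/2})$ and $\|\beta_t\|\le C(1+\sqrt k)$. For large $\rho$, the choice $k=c\rho$ is admissible and adapted, and Theorem \ref{thm1}(i) gives
\[
\hat V\le C/\sqrt\rho+o_P(1).
\]
This holds even if the labels are independent of the inputs. In that case every network has loss at least $\min_x\E|x-\Gamma|$ on new samples.
\end{example}

\begin{example}[Assumption \ref{A1} alone does not give the limit]
Let $b=0$, $X_0=\Gamma=0$, $\sigma(u)=u$ on $\cC=[1,2]$, and $r(u)=(u-1)(2-u)$. The measure $\nu=\frac12(\delta_1+\delta_2)$ has $s(\nu)^2=5/2$ and $\kappa(\nu)^2=1/(2\pi)$. For $\rho\ge5\pi$, the drift $\beta_t=-s(\nu)W_1$ is admissible, so $V(\rho)=0$.

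Now suppose that $\hat J(u)\le\eps\le1$, and round $u$ to $u'\in\{1,2\}^N$. Then $\|u-u'\|_2^2\le\eps$. On the event \eqref{op}, the outputs of $u'$ satisfy $M^{-1}\sum_i|X^i_N|\le\eta:=C_\rho\sqrt\eps$. For fixed $u'$, these outputs are independent with densities at most $1$. The last inequality therefore has probability at most $(2M\eta)^M/M!\le(2e\eta)^M$. If $2e\eta<2^{-\rho}$, a union bound over the $2^N$ choices of $u'$ shows that $\hat V>\eps$ with high probability. So the lower bound in Theorem \ref{thm1}(i) can be strict.
\end{example}

\end{document}
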